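\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\N}{\mathcal N}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\widehat h}
\newcommand{\hY}{\widehat Y}
\newcommand{\hZ}{\widehat Z}
\newcommand{\xs}{x^{\#}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[The Number of Masks for Uniformly Stable Blind Deconvolution]{The Optimal Order of the Number of Masks for Uniformly Stable Blind Deconvolution}
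\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a signal $x\in\CC^n$, up to scale, from the convolutions of $L$ masked copies of $x$ with an unknown kernel, under adversarial $\ell_2$ noise. We prove that bounded masks, however they are designed, can give bounded noise amplification for all $K$-sparse signals and all kernels of coherence at most $\mu$ only if $L$ is at least of order
\[
K\log(1+\mu/K)+\min\{K,\log(2\mu)\}\log n .
\]
Random masks with i.i.d.\ bounded, centered, unit-variance entries attain this order with a nonconvex least squares estimator. The constants depend only on the bounds for the masks and the amplification. The factor $\min\{K,\log(2\mu)\}$ is forced by kernels whose spectra lie in Bohr sets, and it is not needed if the kernel is fixed before the masks are drawn.

We also treat arbitrary kernels and signals. The best amplification for a given kernel is the reciprocal of the best $s$-term approximation error of its spectrum, where $s$ is of order $n/L$, with different constants in the upper and lower bounds. One draw of random masks achieves this for all kernels once $L$ is at least of order $\log n\log\log n$. Every bounded design that does so with $s\le n/2$ needs that order.
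\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem Setup}
Blind deconvolution asks for a kernel $h\in\CC^n$ and a signal $x\in\CC^n$, given their circular convolution $h\circledast x$. A single convolution does not determine them. In random mask imaging, the signal is therefore multiplied by known masks $d_1,\dots,d_L\in\CC^n$ before it is blurred, and one records
\begin{equation}\label{eq:time}
y_l=h\circledast(d_l\odot x)+z_l,\qquad l=1,\dots,L.
\end{equation}
Here $\odot$ is the entrywise product and $z_l$ is noise. We call $G=[d_1,\dots,d_L]\in\CC^{n\times L}$ the \emph{design}. Our lower bounds concern all bounded designs. Our upper bounds concern the random model of Li and Xia \cite{LX}.

\begin{defn}\label{def:mask}
Let $\nu\ge1$. A design is \emph{$\nu$-bounded} if its entries have modulus at most $\nu$. It is \emph{random with parameter $\nu$} if its entries are independent copies of a complex random variable $g$ with $|g|\le\nu$, $\E g=0$ and $\E|g|^2=1$.
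\end{defn}

We index coordinates by $\ZZ_n=\{0,\dots,n-1\}$ and put $F_{jk}=e^{-2\pi\ii jk/n}$ and $\hh=Fh$. Let $\hY=L^{-1/2}F[y_1,\dots,y_L]$, and define $\hZ$ likewise. Then \eqref{eq:time} becomes
\[
\hY=\A(\hh x^T)+\hZ,\qquad \A(X)=L^{-1/2}(F\odot X)G .
\]
Write $g_k,\hY_j,\hZ_j\in\CC^L$ for the rows of $G,\hY,\hZ$, regarded as column vectors. At frequency $j$ the data are
\begin{equation}\label{eq:rows}
\hY_j=\hh_jB_jx+\hZ_j,\qquad\text{where}\quad B_jv=\frac1{\sqrt L}\sum_kF_{jk}v_kg_k .
\end{equation}
As in \cite{LX}, we normalize $\|\hh\|_2=\|x\|_2=1$ throughout, and we call $\mu(h)=n\|\hh\|_\infty^2\in[1,n]$ the coherence of $h$. Since $x$ is determined only up to a scalar, we compare unit vectors by
\[
\dist(x,x')=\sqrt{1-|\langle x,x'\rangle|^2},
\]
which is a metric on complex lines. An estimator is any map from $\hY$ to a unit vector $\xs$. It may depend on the design.

A set of masks is made once and then used with whatever blur occurs. This suggests the following requirement.

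\begin{defn}\label{def:stable}
A design is \emph{$\kappa$-stable for $(\mu,K)$} if some estimator satisfies
\[
\dist(\xs,x)\le\kappa\|\hZ\|_F
\]
for all $h$ with $\mu(h)\le\mu$, all $K$-sparse $x$ and all $\hZ$.
\end{defn}

Li and Xia asked whether their error bound can be improved and whether sparsity saves masks. They answered these questions for particular recovery programs. We ask them for all estimators and all bounded designs:
\begin{enumerate}[(i)]
\item For a given kernel and a given number of masks, how small can the noise amplification be?
\item How many masks does a stable design need, as a function of $n$, $\mu$ and $K$?
\end{enumerate}

\subsection{Related Works}
\subsubsection{General Signal Case}
The lifting method of \cite{ARR} was applied to \eqref{eq:time} by Tang and Recht \cite{TR} and by Bahmani and Romberg \cite{BR1}. For a fixed pair $(h,x)$ and Rademacher masks, the latter proved exact recovery from on the order of $\mu\log^2n\log(en/\mu)\log\log n$ masks. Li and Xia \cite{LX} extended this to the random designs of Definition \ref{def:mask}. They showed that least squares over a nuclear norm ball recovers $\hh x^T$ with error $O(\sqrt n\|\hZ\|_F)$. They also showed that, for this program, the bound is tight up to $\sqrt\mu$ and logarithmic factors. Similar effects in the subspace model are studied in \cite{KS,KKS}. Ling and Strohmer \cite{LS} analyzed linear least squares with on the order of $\log^2n$ masks. Their kernel must have a nonvanishing spectrum, and their error bound involves a condition number.

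On the negative side, a dimension count shows that a band-limited kernel needs at least $\mu$ masks \cite[Remark 1]{BR1}. In phase retrieval with discrete random masks, collisions between one-sparse signals force the order $\log n$ \cite{GKK}, and Huang and Li \cite{HL} recently attained the optimal rate for that problem. These two obstructions suggest the answer $\mu+\log n$ for general signals. We show that this order is too small for Definition \ref{def:stable}.

\subsubsection{Subspace Signal or Sparse Signal Case}
Ahmed \cite{Ah} treats modulated inputs in a known subspace. For a fixed and \emph{known} kernel, Bahmani and Romberg \cite{BR2} prove stable recovery from $O(\mu\log n)$ Rademacher masks, and from $O(K\log n)$ if the signal is $K$-sparse. They leave the sharpness of these bounds open. For an unknown kernel, Li and Xia \cite{LX} reach constant accuracy with $O(\log n)$ masks, provided that the kernel is short and the signal has well separated spikes, one of them of constant size. They pose the case of general sparse signals and kernels as an open problem. We know of no earlier lower bound that involves $n$, $\mu$ and $K$ jointly.

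\subsection{Our Contributions}
For Question (i), let
\[
\sigma_s(\hh)=\min_{|S|\le s}\|\hh_{S^c}\|_2
\]
be the best $s$-term approximation error of the spectrum. Theorem \ref{thm:inst-lower} shows that, for every kernel and every $\nu$-bounded design, small noise is amplified by at least a constant times $1/\sigma_{n/(2L)}(\hh)$. Theorem \ref{thm:inst-upper} shows that a random design with $L\ge C_\nu\log n\log\log n$ achieves $3/\sigma_{A_\nu n/L}(\hh)$ for all kernels and signals at once. No coherence assumption is made. For signals that satisfy a regularity condition, as every fixed signal does with high probability, one eigenvector computation gives the same order of accuracy.

For Question (ii), put
\begin{equation}\label{eq:Phi}
\Phi(n,\mu,K)=K\log(1+\mu/K)+\min\{K,\log(2\mu)\}\log n .
\end{equation}
Theorem \ref{thm:count-lower} shows that every $\nu$-bounded, $\kappa$-stable design has $L\ge c_{\nu,\kappa}\Phi$. Theorem \ref{thm:count-upper} shows that a random design with $L\ge C_\nu\Phi$ is $4$-stable with high probability. It needs no separation or support assumption, but its estimator is nonconvex.

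The second term in \eqref{eq:Phi} has a simple source. For any $d$ pixels, however far apart, there is a kernel of coherence $e^{O(d)}$ that nearly merges them into one. The masks alone must then distinguish the $d$-sparse signals, which takes about $d\log n$ masks. The same construction shows that the order $\log n\log\log n$ above cannot be lowered (Corollary \ref{cor:threshold}).

Both upper bounds follow from a restricted isometry estimate that is uniform in the kernel (Lemma \ref{lem:RIP}). To prove it, we reveal the worst signal block by block, in order of energy per unit of description length. We couple the corresponding rows of the design to fresh Gaussian vectors.

\subsection{Notations and Definitions}
We assume $n\ge16$, and logarithms are natural. Inner products are conjugate linear in the first argument. For a set $J$ of indices, $v_J$ is $v$ with the other entries set to zero, and $G_J$ consists of the rows of $G$ in $J$. The set of $K$-sparse unit vectors is $\Sigma_K$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Subscripts show the parameters on which a constant depends. A \emph{standard Gaussian} array has independent complex entries with density $e^{-|z|^2}/\pi$. Shannon entropy and relative entropy are denoted by $H$ and $\KL$.

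\subsection{Organization}
Section \ref{sec:main} states the results. Section \ref{sec:upper} derives the upper bounds from the restricted isometry estimate. Sections \ref{sec:inst-lower} and \ref{sec:count-lower} prove the lower bounds. Sections \ref{sec:RIP} to \ref{sec:gauss} prove the restricted isometry estimate.

\section{Main Results}\label{sec:main}
We use two estimators. The first restricts the constrained least squares model of \cite{LX} to sparse matrices of rank one:
\begin{equation}\label{eq:LS}
(a^{\#},\xs)\in\operatorname{argmin}\big\{\|\hY-\A(av^T)\|_F:\ \|a\|_2\le1,\ v\in\Sigma_K\big\}.
\end{equation}
We do not claim that \eqref{eq:LS} can be solved efficiently. The second adapts the cross-relation method of \cite{XLTK} and is an $n\times n$ Hermitian eigenvalue problem:
\begin{equation}\label{eq:eig}
\xs\in\operatorname*{argmin}_{\|v\|_2=1}\ \sum_j\Big(\|\hY_j\|_2^2\|B_jv\|_2^2-|\langle\hY_j,B_jv\rangle|^2\Big).
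\end{equation}
Given either $\xs$, we estimate the kernel by
\begin{equation}\label{eq:hest}
\hh^{\#}_j=\frac{\langle B_j\xs,\hY_j\rangle}{\max\{\|B_j\xs\|_2^2,1/4\}}.
\end{equation}

If $B_jx=0$, the data contain no measurement of $\hh_j$. Recovering the kernel therefore requires a condition on $x$. We call $x$ \emph{regular} if $1/2\le\|B_jx\|_2\le2$ for all $j$. For a fixed $x$ and a random design, $\|B_jx\|_2^2$ is an average of $L$ independent variables with mean one and subexponential norm $O(\nu^2)$. By Bernstein's inequality and a union bound, $x$ is regular with probability at least $1-1/n$ once $L\ge C_\nu\log n$.

\subsection{General Signal Case}
The first theorem applies to every kernel, including those whose coherence far exceeds $L$.

\begin{thm}\label{thm:inst-upper}
There are constants $A_\nu$ and $C_\nu$ with the following property. Let the design be random with parameter $\nu$, let $L\ge C_\nu\log n\log\log n$, and put $s=A_\nu n/L$. With probability at least $1-1/n$, the following statements hold for all $h$, $x$ and $\hZ$.
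\begin{enumerate}[(a)]
\item Every solution of \eqref{eq:LS} with $K=n$ satisfies $\sigma_s(\hh)\dist(\xs,x)\le3\|\hZ\|_F$.
\item If $x$ is regular, every solution of \eqref{eq:eig} satisfies $\sigma_s(\hh)\dist(\xs,x)\le7\|\hZ\|_F$ and
\begin{equation}\label{eq:product}
\sigma_s(\hh)\,\|\hh^{\#}(\xs)^T-\hh x^T\|_F\le C_\nu\sqrt{1+\mu(h)/L}\;\|\hZ\|_F .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\begin{remark}
If also $L\ge2A_\nu\mu(h)$, then $\sigma_s(\hh)^2\ge1/2$. For regular $x$, \eqref{eq:product} then recovers $\hh x^T$ in polynomial time with error $O_\nu(\|\hZ\|_F)$. Thus the factor $\sqrt n$ in \cite{LX} is specific to the convex program. We do not claim that the factor $\sqrt{1+\mu(h)/L}$ is optimal when $\mu(h)$ is much larger than $L$.
\end{remark}

For the signal, the dependence on the kernel is the right one, up to the constant in $s$.

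\begin{thm}\label{thm:inst-lower}
Fix a $\nu$-bounded design, a kernel $h$ and a noise level $\tau>0$. For every estimator, even one that knows $h$, there are $x$ and $\hZ$ with $\|\hZ\|_F\le\tau$ and
\[
\dist(\xs,x)\ge\frac12\min\Big\{1,\frac{\tau}{\nu\,\sigma_{n/(2L)}(\hh)}\Big\}.
\]
The minimum is read as $1$ if the denominator vanishes.
\end{thm}
\begin{proof}
See Section \ref{sec:inst-lower}.
\end{proof}

\begin{remark}
Suppose that $|\hh_j|$ is proportional to $(1+m|j|/n)^{-\alpha}$ for $|j|\le n/2$, where $\alpha>1/2$ is fixed. This models a blur of width $m$. If $C_\nu\log n\log\log n\le L\le m\le n$, both theorems give an amplification of order $(m/L)^{\alpha-1/2}$. For spectra that decay faster than every power, the gap between $n/(2L)$ and $A_\nu n/L$ can matter.
\end{remark}

\subsection{Sparse Signal Case}
In this subsection $1\le\mu\le n$ and $1\le K\le n$. General signals correspond to $K=n$.

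\begin{thm}\label{thm:count-upper}
Let the design be random with parameter $\nu$, and let $\xs$ be any solution of \eqref{eq:LS}.
\begin{enumerate}[(a)]
\item If $L\ge C_\nu\Phi(n,\mu,K)$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:four}
\dist(\xs,x)\le4\|\hZ\|_F
\end{equation}
for all $h$ with $\mu(h)\le\mu$, all $x\in\Sigma_K$ and all $\hZ$. On the same event, if $x$ is also regular, then $\|\hh^{\#}(\xs)^T-\hh x^T\|_F\lesssim\|\hZ\|_F$.
\item Fix $h$ with $\mu(h)\le\mu$. If $L\ge C_\nu\big(K\log(1+\mu/K)+\log n\big)$, then with probability at least $1-1/n$, \eqref{eq:four} holds for all $x\in\Sigma_K$ and all $\hZ$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

The next theorem is our main lower bound. No choice of bounded masks and no estimator improves the order in part (a).

\begin{thm}\label{thm:count-lower}
Let $\nu,\kappa\ge1$. Every $\nu$-bounded design that is $\kappa$-stable for $(\mu,K)$ satisfies
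\[
L\gtrsim\frac{\Phi(n,\mu,K)}{\log^2(2\nu\kappa)} .
\]
\end{thm}
\begin{proof}
See Section \ref{sec:count-lower}.
\end{proof}

\begin{remark}
For all $K\ge\mu$, the order of $\Phi$ is $\mu+\log(2\mu)\log n$. So sparsity can lower the order only when $K$ is much smaller than $\mu$. Uniformity in the kernel also has a cost. For $K=n$ and $\mu=\log n$, a fixed kernel needs $O(\log n)$ masks, while the whole class needs on the order of $\log n\log\log n$. For $K=\lceil\sqrt{\log n}\,\rceil$ and $\mu=e^{\sqrt{\log n}}$, the corresponding counts are $O(\log n)$ and $\Theta(\log^{3/2}n)$.
\end{remark}

The lower bound also explains the hypothesis on $L$ in Theorem \ref{thm:inst-upper}.

\begin{coro}\label{cor:threshold}
Let $\kappa\ge1$ and $L\ge2\kappa$. Suppose that a $\nu$-bounded design admits an estimator with $\sigma_{\kappa n/L}(\hh)\dist(\xs,x)\le\kappa\|\hZ\|_F$ for all $h$, $x$ and $\hZ$. Then $L\ge c_{\nu,\kappa}\log n\log\log n$.
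\end{coro}
\begin{proof}
We may assume $L\le2\kappa n$, so that $\mu=L/(2\kappa)$ lies in $[1,n]$. If $\mu(h)\le\mu$, then $\sigma_{\kappa n/L}(\hh)^2\ge1/2$. Hence the design is $\sqrt2\kappa$-stable for $(\mu,n)$, and Theorem \ref{thm:count-lower} gives $2\kappa\mu=L\ge c_{\nu,\kappa}'\log(2\mu)\log n$. In particular $\mu\ge c''_{\nu,\kappa}\log n$. Therefore $\log(2\mu)\ge\max\{\log2,\log\log n-C_{\nu,\kappa}\}$, which is at least a constant times $\log\log n$. Substituting this into the bound for $L$ proves the claim.
\end{proof}

\section{Proof of Theorems \ref{thm:inst-upper} and \ref{thm:count-upper}}\label{sec:upper}
We first state two lemmas. Fix a probability vector $p$ on $\ZZ_n$, a number $\Lambda\ge1$ and a positive integer $K$. Let $\Q$ be the set of probability vectors $q$ with $q_j\le\Lambda p_j$ for all $j$, and put
\begin{equation}\label{eq:Psi}
\mu_*=n\Lambda\|p\|_\infty,\qquad \Psi=K\log(1+\mu_*/K)+\min\{K,\log(2\Lambda)\}\log n .
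\end{equation}
When $p$ is uniform, $\Q$ consists of the power spectra $(|\hh_j|^2)_j$ of all kernels with $\mu(h)\le\Lambda$.

\begin{lem}\label{lem:RIP}
Let the design be random with parameter $\nu$, and let $L\ge C_\nu\Psi$. With probability at least $1-1/n$,
\begin{equation}\label{eq:RIP}
\frac78\|v\|_2^2\le\sum_jq_j\|B_jv\|_2^2\le\frac98\|v\|_2^2
\end{equation}
for all $q\in\Q$ and all $K$-sparse $v$.
\end{lem}
\begin{proof}
See Section \ref{sec:RIP}.
\end{proof}

\begin{lem}\label{lem:det}
Suppose that \eqref{eq:RIP} holds for all $q\in\Q$ and all $2K$-sparse $v$. Let $x\in\Sigma_K$, and let $h$ and $\hZ$ be arbitrary.
\begin{enumerate}[(a)]
\item For every solution of \eqref{eq:LS} there is a set $S$ with $p(S)\le8/\Lambda$ and
\[
\|\hh_{S^c}\|_2\dist(\xs,x)\le2\sqrt2\,\|\hZ\|_F .
\]
\item If $K=n$ and $x$ is regular, the same holds for \eqref{eq:eig}, with $7$ in place of $2\sqrt2$.
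\item If $p$ is uniform, $\Lambda\ge2$ and $x$ is regular, then for every $\xs\in\Sigma_K$,
\[
\|\hh^{\#}(\xs)^T-\hh x^T\|_F\lesssim\sqrt{1+\mu(h)/\Lambda}\,\dist(\xs,x)+\|\hZ\|_F .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $v\in\Sigma_{2K}$. The set $\{j:\|B_jv\|_2^2>9/8\}$ has $p$-measure less than $1/\Lambda$. Otherwise $p$ conditioned on this set would belong to $\Q$ and violate \eqref{eq:RIP}. The same holds for $\{j:\|B_jv\|_2^2<7/8\}$.

In (a) and (b) we may assume that $x$ and $\xs$ span a plane, with orthonormal basis $v_1,v_2$. Apply the observation above to $v_1$, $v_2$, $(v_1+v_2)/\sqrt2$ and $(v_1+\ii v_2)/\sqrt2$. Let $S$ be the union of the eight exceptional sets, so $p(S)\le8/\Lambda$. For $j\notin S$, consider the Gram matrix of $B_jv_1,B_jv_2$. Its diagonal entries are within $1/8$ of $1$, and the real and imaginary parts of its off-diagonal entry are at most $1/4$ in modulus. Since $1/8+\sqrt2/4<1/2$,
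\begin{equation}\label{eq:plane}
\tfrac12\|v\|_2^2\le\|B_jv\|_2^2\le\tfrac32\|v\|_2^2\qquad\text{for } j\notin S,\ v\in\operatorname{span}\{x,\xs\}.
\end{equation}

(a) The true pair is feasible in \eqref{eq:LS}. Hence
\[
4\|\hZ\|_F^2\ge\sum_{j\notin S}\|B_j(\hh_jx-a_j^{\#}\xs)\|_2^2\ge\frac12\sum_{j\notin S}|\hh_j|^2\dist(\xs,x)^2 .
\]

(b) The objective in \eqref{eq:eig} equals $\sum_j\|\hY_j\wedge B_jv\|_2^2$, where $\wedge$ is the exterior product. At $v=x$ it equals $\sum_j\|\hZ_j\wedge B_jx\|_2^2\le4\|\hZ\|_F^2$. For $j\notin S$, \eqref{eq:plane} and \eqref{eq:rows} give
\[
\tfrac12|\hh_j|\dist(\xs,x)\le|\hh_j|\,\|B_jx\wedge B_j\xs\|_2\le\|\hY_j\wedge B_j\xs\|_2+\sqrt{3/2}\,\|\hZ_j\|_2 .
\]
Take the $\ell_2$ norm over $j\notin S$, and note that $2(2+\sqrt{3/2})<7$.

(c) The matrix $\hh^{\#}(\xs)^T$ does not depend on the phase of $\xs$. We may therefore assume that $v=\xs-x$ satisfies $\|v\|_2\le\sqrt2\dist(\xs,x)$. The map $\psi(b)=b/\max\{\|b\|_2^2,1/4\}$ is $4$-Lipschitz and bounded by $2$. Regularity gives $\langle\psi(B_jx),B_jx\rangle=1$ and $\|B_jx\|_2\le2$. Hence
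\[
|\hh_j^{\#}-\hh_j|\le8|\hh_j|\,\|B_jv\|_2+2\|\hZ_j\|_2 .
\]
Put $\lambda=2\mu(h)/\Lambda$ and $q_j=(|\hh_j|^2+\lambda/n)/(1+\lambda)$. Then $nq_j\le\Lambda/2+1\le\Lambda$, so $q\in\Q$. By \eqref{eq:RIP}, $\sum_j|\hh_j|^2\|B_jv\|_2^2\le\frac98(1+\lambda)\|v\|_2^2$. The claim follows because $\|\hh^{\#}(\xs)^T-\hh x^T\|_F\le\|\hh^{\#}-\hh\|_2+\|v\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inst-upper}]
Let $C\ge1$ be the constant $C_\nu$ of Lemma \ref{lem:RIP}. Take $p$ uniform, $\Lambda=L/(2C)$ and sparsity $2n$. If $L$ is a sufficiently large multiple of $\log n\log\log n$, then $\Lambda\ge16$ and $L/\log L\ge2C\log n$. Thus $C\Psi\le C\Lambda+C\log L\log n\le L$, and Lemma \ref{lem:RIP} applies. In Lemma \ref{lem:det} we have $|S|\le16Cn/L$. With $A_\nu=16C$ this gives $\|\hh_{S^c}\|_2\ge\sigma_s(\hh)$. All the assertions follow, since $\sigma_s(\hh)\le1$.
\end{proof}

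\begin{proof}[Proof of Theorem \ref{thm:count-upper}]
Apply Lemma \ref{lem:RIP} with sparsity $2K$. For (a), take $p$ uniform and $\Lambda=16\mu$, so that $\Psi\lesssim\Phi(n,\mu,K)$. For (b), take $p_j=|\hh_j|^2$ and $\Lambda=16$, so that $\Psi\lesssim K\log(1+\mu/K)+\log n$. In both cases $p(S)\le8/\Lambda$ implies $\|\hh_{S^c}\|_2^2\ge1/2$. Lemma \ref{lem:det} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:inst-lower}}\label{sec:inst-lower}
\begin{proof}[Proof of Theorem \ref{thm:inst-lower}]
Let $S$ attain the minimum that defines $\sigma=\sigma_{n/(2L)}(\hh)$. The subspace $\bigcap_{j\in S}\ker B_j$ has dimension at least $n/2$. The positive semidefinite matrix $\sum_{j\notin S}|\hh_j|^2B_j^*B_j$ has trace at most $\nu^2n\sigma^2$. So the subspace contains a unit vector $v$ with $\|\A(\hh v^T)\|_F\le\sqrt2\nu\sigma$.

Take a unit vector $x_0\perp v$, and define $\theta\in(0,\pi/4]$ by $\sqrt2\sin\theta=\min\{1,\tau/(\nu\sigma)\}$. Each of the signals $x_\pm=x_0\cos\theta\pm v\sin\theta$ produces the data $\A(\hh x_0^T)\cos\theta$ with noise of norm at most $\tau$. Their distance is $\sin2\theta\ge\sqrt2\sin\theta$. The estimator errs by at least half of this distance on one of them.
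\end{proof}

\section{Proof of Theorem \ref{thm:count-lower}}\label{sec:count-lower}
We use two standard facts. First, an $\epsilon$-separated subset of a ball of radius $\sqrt2$ in $\CC^m$ has at most $(1+3/\epsilon)^{2m}$ elements. The second is the following.

\begin{lem}[{\cite[Lemma 10.12]{FR}}]\label{lem:sets}
For integers $1\le d<N$, an $N$-element set has at least $(N/(4d))^{d/2}$ subsets of size $d$ whose pairwise intersections have fewer than $d/2$ elements.
\end{lem}

The new construction is in Step 2 below. It was suggested by the role of subspaces in the lower bound for subsampled Walsh matrices \cite{BLLMR}; here Bohr sets take their place. Step 1 is a quantitative form of the collision argument in \cite{GKK}. Step 3 adapts the packing argument for Gelfand widths in \cite[Chapter 10]{FR}.

\begin{proof}[Proof of Theorem \ref{thm:count-lower}]
Dividing the design by $\nu$ replaces $\kappa$ by $\nu\kappa$, so we may assume $\nu=1$. Put $b_k=g_k/\sqrt L$. Then $\|b_k\|_2\le1$ and $B_jv=\sum_kF_{jk}v_kb_k$. Let $\epsilon=1/(12\kappa)$.

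Call a pair $(h,x)$ admissible if $\mu(h)\le\mu$ and $x\in\Sigma_K$. Apply the estimator to the midpoint of the noiseless data of two admissible pairs. This gives $\dist(x,x')\le\kappa\|\A(\hh x^T-\hh'x'^T)\|_F$.

Call $x$ \emph{flat on $T$} if $|x_k|=|T|^{-1/2}$ on $T$ and $x_k=0$ elsewhere. Suppose that $x$ and $x'$ are flat on two $d$-sets that meet in fewer than $d/2$ points. Then $|\langle x,x'\rangle|<1/2$, and for admissible pairs
\begin{equation}\label{eq:sep}
\|\A(\hh x^T-\hh'x'^T)\|_F>6\epsilon .
\end{equation}

\textbf{Step 1: Shifts give $\log n\lesssim L\log(2\kappa)$.}

Take $x=e_k$ and $\hh_j=\overline{F_{jk}}/\sqrt n$. This kernel has coherence one, and every row of the data is $b_k/\sqrt n$. By \eqref{eq:sep}, the $n$ vectors $b_k$ are $\epsilon$-separated. Hence $\log n\le2L\log(1+3/\epsilon)$.

\textbf{Step 2: Bohr sets give $\min\{K,\log(2\mu)\}\log n\lesssim L\log^2(2\kappa)$.}

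Let $m=\lceil2\pi/\epsilon\rceil$, and let $1\le d\le K$ satisfy $4m^{2d}\le\mu$. Fix a $d$-set $T\subset\ZZ_n$ and divide the unit circle into $m$ equal arcs. By the pigeonhole principle, there are a set $U$ of at least $nm^{-d}$ frequencies and unimodular numbers $\omega_k$ such that
\[
|F_{jk}-\omega_k|\le\epsilon/2\qquad\text{for } j\in U,\ k\in T .
\]
Let $x_T$ be flat on $T$ with independent uniform signs, and put $c_T=\sum_{k\in T}(x_T)_k\omega_kb_k$. Then $\E\|c_T\|_2^2\le1$, and $\E\|B_jx_T-c_T\|_2^2\le\epsilon^2/4$ for $j\in U$. Fix signs for which
\[
\|c_T\|_2^2+\frac4{\epsilon^2|U|}\sum_{j\in U}\|B_jx_T-c_T\|_2^2\le2 .
\]
Then $\|c_T\|_2\le\sqrt2$. By Markov's inequality, the set $S_T=\{j:\|B_jx_T-c_T\|_2\le\epsilon\}$ has at least $|U|/2\ge n/\sqrt\mu$ elements.

Now let $T\ne T'$ belong to the family of Lemma \ref{lem:sets} with $N=n$. The average of $|S_T\cap(S_{T'}+t)|$ over $t\in\ZZ_n$ is $|S_T||S_{T'}|/n\ge n/\mu$. Choose $t$ so that $S=S_T\cap(S_{T'}+t)$ has at least $n/\mu$ elements. Let $\hh=|S|^{-1/2}1_S$, so that $\mu(h)\le\mu$. The vector $x'$ with entries $\overline{F_{tk}}(x_{T'})_k$ is flat on $T'$, and $B_jx'=B_{j-t}x_{T'}$. By \eqref{eq:sep},
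\[
6\epsilon<\Big(\frac1{|S|}\sum_{j\in S}\|B_jx_T-B_{j-t}x_{T'}\|_2^2\Big)^{1/2}\le\|c_T-c_{T'}\|_2+2\epsilon .
\]
So the points $c_T\in\CC^L$ are $\epsilon$-separated, and
\[
\frac d2\log\frac n{4d}\le2L\log(1+3/\epsilon).
\]
Since $n\ge4m^{2d}\ge(4d)^2$, we obtain $d\log n\lesssim L\log(2\kappa)$.

Take the largest permitted $d$, or $d=0$ if there is none. Either $d=K$ or $\mu<4m^{2(d+1)}$. In both cases $\min\{K,\log(2\mu)\}\lesssim(d+1)\log(2\kappa)$. Together with Step 1, this proves the claim of Step 2.

\textbf{Step 3: A low-pass kernel gives $K\log(1+\mu/K)\lesssim L\log^2(2\kappa)$.}

The left side is at most $\mu$, so we may assume $N=\lfloor\mu\rfloor\ge16$. Let $\hh$ be the normalized indicator of $\{0,\dots,\lceil n/\mu\rceil-1\}$. Then $\mu(h)\le\mu$. For $j\in\supp\hh$ and $0\le k<N$ we have $0\le jk/n\le1$.

Choose an integer $r\lesssim\log(2\kappa)$ with $(2\pi)^r/r!\le\epsilon$. Consider the space of $n\times L$ matrices whose columns have the form $(\hh_jP(j))_j$, with $P$ a polynomial of degree less than $r$. It has dimension at most $rL$. Let $\Pi$ be the orthogonal projection onto it. Taylor's formula for $F_{jk}$ gives
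\[
\|(I-\Pi)\A(\hh e_k^T)\|_F\le\epsilon\qquad\text{for } 0\le k<N,
\]
and also $\|\A(\hh e_k^T)\|_F\le1$.

Let $d=\min\{K,\lfloor N/8\rfloor\}$, and take the family of Lemma \ref{lem:sets} in $\{0,\dots,N-1\}$. For each member $T$, averaging over signs as in Step 2 gives a vector $x_T$, flat on $T$, with
\[
\|\Pi\A(\hh x_T^T)\|_F\le\sqrt2,\qquad\|(I-\Pi)\A(\hh x_T^T)\|_F\le\sqrt2\epsilon .
\]
By \eqref{eq:sep}, the projections are $\epsilon$-separated. Hence $\frac d2\log\frac N{4d}\le2rL\log(1+3/\epsilon)$.

It remains to compare the left side with $K\log(1+\mu/K)$. If $d=K$, then $u=N/(4K)\ge2$ and $1+\mu/K\le1+8u\le u^5$. Otherwise $d\ge\mu/32$ and $N/(4d)\ge2$. In both cases $d\log\frac N{4d}\gtrsim K\log(1+\mu/K)$.

Adding the bounds of Steps 2 and 3 proves the theorem.
\end{proof}

\section{Proof of Lemma \ref{lem:RIP}}\label{sec:RIP}
We keep the notation \eqref{eq:Psi}. Since $\Lambda\le\mu_*$ and $\log(1+\mu_*)\le K\log(1+\mu_*/K)$, we have
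\begin{equation}\label{eq:small}
\log(2\Lambda)+\log n\lesssim\Psi .
\end{equation}
The proof uses two lemmas. The first assigns a description length to each set of pixels, in such a way that the level sets of certain Fourier transforms are cheap.

\begin{lem}\label{lem:cost}
There is a monotone, subadditive function $\cost$ on the subsets of $\ZZ_n$, depending only on $p$, such that $\cost(\emptyset)=0$ and
\begin{equation}\label{eq:kraft}
\cost(J)\ge|J|,\qquad\sum_Je^{-2\cost(J)}\le e^2 .
\end{equation}
Moreover, let $q\in\Q$, $\xi\in\CC^n$ and $w_k=\sum_jq_j\xi_jF_{jk}$. Then for every set $T$ with $|T|\le K$,
\begin{equation}\label{eq:levels}
\int_0^\infty\cost\big(\{k\in T:|w_k|^2>\lambda\}\big)\,d\lambda\le C_0\Psi\sum_jq_j|\xi_j|^2,
\end{equation}
where $C_0$ is an absolute constant.
\end{lem}
\begin{proof}
See Section \ref{sec:cost}.
\end{proof}

The second lemma treats Gaussian designs. For a matrix $G\in\CC^{n\times L}$ with rows $g_k$, put
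\[
\|v\|_{q,G}=\Big(\sum_jq_j\Big\|\sum_kF_{jk}v_kg_k\Big\|_2^2\Big)^{1/2},\qquad V(G)=\sup_{q\in\Q,\,v\in\Sigma_K}\Big|\|v\|_{q,G}-\sqrt L\Big| .
\]
The first expression is a seminorm both in $v$ and in $G$, and it is at most $\|v\|_2\|G\|_F$. Hence $V$ is $1$-Lipschitz for the Frobenius norm.

\begin{lem}\label{lem:gauss}
If $G$ is standard Gaussian and $0<\epsilon\le1/8$, then $\E V(G)\le8\sqrt{\epsilon L}+C_\epsilon\sqrt\Psi$.
\end{lem}
\begin{proof}
See Section \ref{sec:gauss}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:RIP}]
We reduce to Lemma \ref{lem:gauss} by the usual decoupling and comparison arguments \cite[Chapter 6]{V}. Let $\Gamma(G,G')$ be the matrix with entries $\langle g_k,g'_{k'}\rangle$. Define a seminorm on $n\times n$ matrices by
\[
\N(X)=\sup_{q\in\Q,\,v\in\Sigma_K}\Big|\sum_{j,k,k'}q_j\overline{F_{jk}v_k}\,F_{jk'}v_{k'}X_{kk'}\Big| .
\]
We must show that $\N(\Gamma(G,G)-LI)\le L/8$. The diagonal part contributes at most $\max_k|\|g_k\|_2^2-L|$. By Hoeffding's inequality and \eqref{eq:small}, this exceeds $L/16$ with probability at most $2n\exp(-L/(128\nu^4))\le1/(2n)$.

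Let $\Gamma^\circ$ be the off-diagonal part of $\Gamma(G,G)$, let $G'$ be an independent copy of $G$, and put $t=\log(2n)$. The matrix $\Gamma^\circ$ is four times the average of its $J\times J^c$ blocks over all subsets $J$. Each block has the same law as the corresponding block of $\Gamma(G,G')$. That block is the conditional expectation of $\Gamma(G,G')$ given $G_J$ and $G'_{J^c}$. By Jensen's inequality,
\[
\|\N(\Gamma^\circ)\|_{L^t}\le4\|\N(\Gamma(G,G'))\|_{L^t}.
\]

Next, let $\gamma$ be a standard Gaussian scalar and let $\phi$ be convex on $\CC$. We claim that $\E\phi(g)\le\E\phi(2\sqrt\pi\nu\gamma)$. Indeed, $\phi(g)\le\frac12\phi(2\re g)+\frac12\phi(2\ii\im g)$. Since $\re g$ is centered and lies in $[-\nu,\nu]$, we have $\E\phi(2\re g)\le\E\phi(2\nu\beta)$, where $\beta=\operatorname{sign}\re\gamma$. Now $\beta=\sqrt\pi\,\E[\gamma\mid\beta]$, so Jensen's inequality applies. The imaginary part is handled in the same way. Replacing the entries one at a time gives
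\[
\|\N(\Gamma(G,G'))\|_{L^t}\le4\pi\nu^2\|\N(\Gamma(W,W'))\|_{L^t},
\]
where $W$ and $W'$ are independent standard Gaussian matrices.

For $\omega^4=1$, the matrix $W_\omega=(W+\omega W')/\sqrt2$ is standard Gaussian, and
\[
\Gamma(W,W')=\frac12\sum_{\omega^4=1}\overline\omega\,\big(\Gamma(W_\omega,W_\omega)-LI\big).
\]
Also $\N(\Gamma(W,W)-LI)\le V(W)(V(W)+2\sqrt L)$. Altogether,
\[
\|\N(\Gamma^\circ)\|_{L^t}\le32\pi\nu^2\,\|V(W)\|_{L^{2t}}\big(\|V(W)\|_{L^{2t}}+2\sqrt L\big).
\]
Gaussian concentration gives $\|V(W)\|_{L^{2t}}\le\E V(W)+C\sqrt t$. By Lemma \ref{lem:gauss} and \eqref{eq:small}, this is at most $9\sqrt{\epsilon L}$ when $L\ge C'_\epsilon\Psi$. Choose $\epsilon$ small enough, depending on $\nu$, that $\|\N(\Gamma^\circ)\|_{L^t}\le L/(16e)$. By Markov's inequality, $\N(\Gamma^\circ)>L/16$ has probability at most $e^{-t}=1/(2n)$.
\end{proof}

\section{Proof of Lemma \ref{lem:cost}}\label{sec:cost}
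We use multiplicative updates, with one relative entropy paying for the corrections at all scales. This device is the entropic descent of Burstein, Iosevich and Krause \cite{BIK}, who applied it to subsampled Fourier matrices.

\begin{proof}[Proof of Lemma \ref{lem:cost}]
\textbf{Step 1: Define the cost.}

Let $\Omega=\supp p\times\{\pm1,\pm\ii\}$. On $\Omega$, put $P_0(j,\omega)=p_j/4$ and $\chi_k(j,\omega)=\omega F_{jk}$. Consider an alphabet with $4n+1$ letters: a stop symbol, and the functions $f=\re(\omega'\chi_k)$ for $k\in\ZZ_n$ and $\omega'\in\{\pm1,\pm\ii\}$.

A word is read from left to right, starting in stage $t=1$ with the probability measure $P'=P_0$. The letter $f$ replaces $P'$ by the probability measure proportional to $P'\exp(2^{-t}f)$. The stop symbol ends the current stage. A word that ends with its $t$-th stop symbol defines the set
\[
U=\{k:|2\E_{P'}\chi_k|>4\cdot2^{-t}\}.
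\]

We now define two kinds of \emph{pieces}, each with a price. A singleton is a piece of price $\log n$. A word of length $m$ that ends with a stop symbol, together with a nonempty subset $J$ of its set $U$, is a piece of price
\[
m\log(8n+2)+|J|\log(2e|U|/|J|).
\]
Let $\cost(J)$ be the least total price of a family of pieces whose union contains $J$. This function is monotone and subadditive. The price of a piece is at least its cardinality, so $\cost(J)\ge|J|$.

The sum of $e^{-\mathrm{price}}$ over all pieces is at most $1+\sum_{m,i\ge1}2^{-m}2^{-i}=2$. A family of total price $c$ covers at most $2^c\le e^c$ sets. Therefore
\[
\sum_Je^{-2\cost(J)}\le\prod_{\text{pieces}}(1+e^{-\mathrm{price}})\le e^2 .
\]

\textbf{Step 2: Describe $w$ by a word.}

By homogeneity we may assume $\sum_jq_j|\xi_j|^2=1$. Put $\phi_j=q_j\xi_j$. Then
\[
\|w\|_\infty\le\|\phi\|_1\le1,\qquad\sum_{j\in\supp p}|\phi_j|^2/p_j\le\Lambda,\qquad\|w\|_2^2=n\|\phi\|_2^2\le\mu_* .
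\]
Let $P(j,\omega)=\frac12(\re\overline\omega\phi_j)_++\alpha P_0(j,\omega)$, where $\alpha\in[0,1]$ makes $P$ a probability measure. Then $w_k=2\E_P\chi_k$, and
\[
\KL(P\|P_0)\le\log\sum_\Omega P^2/P_0\le\log(2\Lambda+2)\le2\log(2\Lambda).
\]

We build a word as follows. In stage $t$, as long as some letter $f$ satisfies $\E_Pf-\E_{P'}f>2^{-t}$, we append it and update $P'$. When there is no such letter, we append the stop symbol. By Hoeffding's lemma, each update lowers $\KL(P\|P')$ by
\[
2^{-t}\E_Pf-\log\E_{P'}e^{2^{-t}f}\ge2^{-t}(\E_Pf-\E_{P'}f)-4^{-t}/2\ge4^{-t}/2 .
\]
So every stage ends, and the numbers $N_t$ of updates satisfy $\sum_t4^{-t}N_t\le4\log(2\Lambda)$. After stage $t$ the word has length $m_t=t+N_1+\dots+N_t$, and
\begin{equation}\label{eq:length}
\sum_{t\ge1}4^{-t}m_t\lesssim\log(2\Lambda).
\end{equation}
At that moment $|w_k-2\E_{P'}\chi_k|\le3\cdot2^{-t}$ for all $k$. The set $U_t$ defined by the word therefore satisfies
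\[
\{k:|w_k|>7\cdot2^{-t}\}\subset U_t\subset\{k:|w_k|>2^{-t}\}.
\]
In particular, $\sum_t4^{-t}|U_t|\le\frac43\|w\|_2^2\le\frac43\mu_*$.

\textbf{Step 3: Sum over the levels.}

For $49\cdot4^{-t}\le\lambda<196\cdot4^{-t}$, the set in \eqref{eq:levels} lies in $U_t\cap T$. So the integral is at most $147\sum_t4^{-t}\cost(U_t\cap T)$. For $1\le i\le\min\{K,N\}$ we have
\[
i\log(2eN/i)\le3K\log(1+N/K).
\]
To see this, note that the left side increases in $i$, and check $i=N\le K$ and $i=K<N$. Hence
\[
\cost(U_t\cap T)\le m_t\log(8n+2)+3K\log(1+|U_t|/K).
\]
Apply \eqref{eq:length} to the first term, and Jensen's inequality with weights $3\cdot4^{-t}$ to the second. The integral is then at most a constant times $\log(2\Lambda)\log n+K\log(1+4\mu_*/K)$. Since $\|w\|_\infty\le1$, it is also at most $\cost(T)\le K\log n$. The smaller of these two bounds is $O(\Psi)$.
\end{proof}

\section{Proof of Lemma \ref{lem:gauss}}\label{sec:gauss}
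We need Talagrand's transportation inequality \cite{T}, in the following form.

\begin{thm}\label{thm:T2}
Let $X$ have law $\rho$ on $\CC^m$, let $\gamma_m$ be the standard Gaussian law, and assume $\KL(\rho\|\gamma_m)<\infty$. The triangular (Knothe--Rosenblatt) map $\tau$ that sends $\rho$ to $\gamma_m$ satisfies $\E\|X-\tau(X)\|_2^2\le2\KL(\rho\|\gamma_m)$.
\end{thm}

The map is built from conditional distribution functions, so it depends measurably on any conditioning variables. Controlling a data-dependent choice by its entropy, scale by scale, is a known idea; see \cite{AAV}. Here the scales are defined by the cost function. The error of the coupling is partly bounded by $\E V(G)$ itself, which avoids a loss in the number of scales.

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Choose a pair $(q,v)$ attaining $V(G)$, as a measurable function of $G$. Put $T=\supp v$. We shall repeatedly use the bound
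\begin{equation}\label{eq:self}
\|z\|_{q,W}\le(\sqrt L+V(W))\|z\|_2\qquad\text{for all matrices $W$ and all $K$-sparse $z$}.
\end{equation}

\textbf{Step 1: Split and round $v$.}

Fix $R$ with $2^{-R}\cost(\ZZ_n)\le\epsilon^2$. For $r=1,\dots,R$, let $I_r$ maximize
\[
\|v_J\|_2^2-2^{-r}\cost(J)\qquad\text{over } J\subset T\setminus(I_1\cup\dots\cup I_{r-1}),
\]
with ties broken by a fixed rule. Comparison with the empty set gives
\begin{equation}\label{eq:g1}
2^{-r}|I_r|\le2^{-r}\cost(I_r)\le\|v_{I_r}\|_2^2 .
\end{equation}
Comparison with $I_r\cup J$, together with subadditivity, gives
\begin{equation}\label{eq:g2}
\|v_J\|_2^2\le2^{-r}\cost(J)\qquad\text{for } J\subset T\setminus(I_1\cup\dots\cup I_r).
\end{equation}
This also holds for $r=0$, because $\|v_J\|_2^2\le|J|$.

Round the real and imaginary parts of $v_{I_r}$ toward zero, to multiples of $\epsilon2^{-r/2}$. Call the result $u^r$, and put $T_r=\supp u^r$ and $u=\sum_ru^r$. Then $|u_k|\le|v_k|$ for all $k$. By \eqref{eq:g1} and \eqref{eq:g2},
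\[
\|u-v\|_2^2\le2\epsilon^2\sum_r2^{-r}|I_r|+\epsilon^2\le3\epsilon^2 .
\]
Therefore, by \eqref{eq:self},
\begin{equation}\label{eq:term1}
\E\|v-u\|_{q,G}\le2\epsilon\big(\sqrt L+\E V(G)\big).
\end{equation}

We next bound the entropy of $u^r$. Put $A=2+\log(9/\epsilon^2)$. On the lattice $\epsilon2^{-r/2}(\ZZ+\ii\ZZ)^n$, define $\ell_r(z)=A\cost(\supp z)+2^r\|z\|_2^2$. Since $\sum_{m\in\ZZ}e^{-\epsilon^2m^2}\le3/\epsilon$, \eqref{eq:kraft} gives
\[
\sum_ze^{-\ell_r(z)}\le\sum_Je^{-A\cost(J)}(9/\epsilon^2)^{|J|}\le e^2 .
\]
By Gibbs' inequality, $H(u^r)\le\E\ell_r(u^r)+2$. By \eqref{eq:g1}, $\ell_r(u^r)\le(A+1)2^r\|v_{I_r}\|_2^2$. Hence
\begin{equation}\label{eq:entropy}
\sum_r2^{-r}H(u^r)\le A+3 .
\end{equation}

\textbf{Step 2: Couple $G$ to a new Gaussian matrix.}

For $r\le R$, let $\mathcal F_r$ be generated by $u^1,\dots,u^r$ and $G_{T_1},\dots,G_{T_{r-1}}$. Let $\mathcal F_{R+1}=\sigma(G)$. Denote by $\rho_r$ the conditional law of $G_{T_r}$ given $\mathcal F_r$.

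Fix a value of $(u^1,\dots,u^r)$ that has probability $\pi_0>0$. It determines the disjoint sets $T_1,\dots,T_r$. Given this value, $G$ has density at most $1/\pi_0$ with respect to the Gaussian law, so its relative entropy is at most $\log(1/\pi_0)$. Apply the chain rule for relative entropy and average over the values. This gives
\[
\E\KL(\rho_r\|\gamma_{L|T_r|})\le H(u^1,\dots,u^r)\le\sum_{i\le r}H(u^i).
\]

Define $G'_{T_r}$ by applying the map of Theorem \ref{thm:T2} for $\rho_r$ to $G_{T_r}$. Then $G'_{T_r}$ is $\mathcal F_{r+1}$-measurable, and it is standard Gaussian conditionally on $\mathcal F_r$. Let $T_{R+1}$ index the remaining rows, and fill these rows of $G'$ with fresh independent standard Gaussian vectors. By \eqref{eq:entropy}, the difference $\Delta=G-G'$ satisfies
\begin{equation}\label{eq:Delta}
\E\sum_{r\le R}2^{-r}\|\Delta_{T_r}\|_F^2\le2\sum_r2^{-r}\sum_{i\le r}H(u^i)\le4(A+3).
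\end{equation}

Let $\theta_k\in\CC^L$ be bounded random vectors such that $\theta_k1_{\{k\in T_r\}}$ is $\mathcal F_r$-measurable for each $r\le R+1$. Conditioning successively on $\mathcal F_{R+1},\dots,\mathcal F_1$ gives
\begin{equation}\label{eq:char}
\E\exp\Big(\ii\sum_k\re\langle\theta_k,g_k'\rangle+\frac14\sum_k\|\theta_k\|_2^2\Big)=1 .
\end{equation}
Taking deterministic $\theta_k$ shows that $G'$ is standard Gaussian. In particular, $\E V(G')=\E V(G)$.

\textbf{Step 3: Estimate $\|u\|_{q,G'}$.}

Let $\gamma\in\CC^L$ be a further independent standard Gaussian vector, and put
\[
f_j=\sum_kF_{jk}u_kg'_k+\sqrt{1-\|u\|_2^2}\;\gamma .
\]
Fix $j$ and $\theta\in\CC^L$. Use \eqref{eq:char} with $\theta_k=\overline{F_{jk}u_k}\,\theta$, and integrate over $\gamma$. This gives $\E e^{\ii\re\langle\theta,f_j\rangle}=e^{-\|\theta\|_2^2/4}$. So each $f_j$ is exactly standard Gaussian, even though $u$ depends on $G$.

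Consequently $X_j=|\|f_j\|_2-\sqrt L|$ satisfies $\E e^{cX_j^2}\le2$ for an absolute constant $c>0$ \cite[Theorem 3.1.1]{V}. Jensen's inequality and $q\le\Lambda p$ give
\[
c\,\E\sum_jq_jX_j^2\le\E\log\Big(\Lambda\sum_jp_je^{cX_j^2}\Big)\le\log(2\Lambda).
\]
Also $1-\|u\|_2^2\le4\epsilon$. By the triangle inequality and \eqref{eq:small},
\begin{equation}\label{eq:term2}
\E\Big|\|u\|_{q,G'}-\sqrt L\Big|\le2\sqrt{\epsilon L}+C\sqrt\Psi .
\end{equation}

\textbf{Step 4: Estimate $\|u\|_{q,\Delta}$.}

Fix a realization of $G$ and $G'$. By duality there are vectors $\xi_j\in\CC^L$ with $\sum_jq_j\|\xi_j\|_2^2\le1$ such that
\[
\|u\|_{q,\Delta}=\sum_ku_kw_k^T\Delta_k,\qquad\text{where}\quad w_k=\sum_jq_jF_{jk}\xi_j\in\CC^L .
\]
Put $M=4eC_0\Psi/\epsilon^2$ and
\[
D=\bigcup_{r\le R}\{k\in T_r:\|w_k\|_2^2>M2^{-r}\}.
\]
We claim that $\|u_D\|_2\le\epsilon$. Let $\zeta\in\CC^L$ be an auxiliary standard Gaussian vector. For each $k\in D$, the event $|\zeta^Tw_k|\ge\|w_k\|_2$ has probability $1/e$. Apply \eqref{eq:g2}, with $r-1$ in place of $r$, to subsets of $T_r$. Then apply \eqref{eq:levels} to the scalars $\zeta^T\xi_j$. This yields
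\begin{align*}
\|u_D\|_2^2&\le e\,\E_\zeta\sum_r2^{1-r}\cost\big(\{k\in T:|\zeta^Tw_k|^2>M2^{-r}\}\big)\\
&\le\frac{4e}M\,\E_\zeta\int_0^\infty\cost\big(\{k\in T:|\zeta^Tw_k|^2>\lambda\}\big)\,d\lambda\\
&\le\frac{4eC_0\Psi}M\,\E_\zeta\sum_jq_j|\zeta^T\xi_j|^2\le\epsilon^2 .
\end{align*}
The second inequality compares the $r$-th term with the integral over $[M2^{-r-1},M2^{-r}]$. The claim is proved.

By the claim and \eqref{eq:self},
\[
\Big|\sum_{k\in D}u_kw_k^T\Delta_k\Big|\le\|u_D\|_{q,G}+\|u_D\|_{q,G'}\le\epsilon\big(2\sqrt L+V(G)+V(G')\big).
\]
For the other indices, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{k\notin D}u_kw_k^T\Delta_k\Big|\le\Big(M\sum_{r\le R}2^{-r}\|\Delta_{T_r}\|_F^2\Big)^{1/2}.
\]
Taking expectations and using \eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:term3}
\E\|u\|_{q,\Delta}\le2\epsilon\big(\sqrt L+\E V(G)\big)+C_\epsilon\sqrt\Psi .
\end{equation}

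\textbf{Step 5: Combine the estimates.}

By the choice of $(q,v)$,
\[
V(G)\le\|v-u\|_{q,G}+\|u\|_{q,\Delta}+\Big|\|u\|_{q,G'}-\sqrt L\Big| .
\]
Adding \eqref{eq:term1}, \eqref{eq:term2} and \eqref{eq:term3} gives
\[
\E V(G)\le4\epsilon\,\E V(G)+(4\epsilon+2\sqrt\epsilon)\sqrt L+C_\epsilon\sqrt\Psi .
\]
The expectation is finite, since $V(G)\le\|G\|_F+\sqrt L$. As $4\epsilon\le\min\{1/2,2\sqrt\epsilon\}$, rearranging proves the lemma.
\end{proof}

\end{document}
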